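# ON TESTING THE SHAPE OF A SUPPORT CURVE OF INDETERMINATE SHARPNESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A cloud of points may recede from a line because its support curve bends, or only because the density vanishes more quickly there. We determine, up to logarithmic factors, how large a bend must be before the two explanations can be told apart. The density vanishes as an unknown, Hölder continuous power $\alpha(x)>1$ of the distance to the boundary. Its coefficient is merely bounded above and below, and its remainder has known relative order $\gamma$. A parametric hypothesis about the boundary is tested against Hölder alternatives separated in $L_q$, $2\le q<\infty$. For curves and surfaces we find the minimax separation exponent for every smoothness, every $\gamma$ and every upper bound on $\alpha$. In higher dimensions the lower bound needs one further condition. Ignorance of $\alpha$ costs at most a logarithmic factor, but the remainder changes the problem. The exponent suggested by classical testing theory can be either too small or too large, and the true exponent has infinitely many phases.

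KEYWORDS. Endpoint, frontier, goodness of fit, minimax test, moment matching, separation rate, support.

SHORT TITLE. Testing a support curve

AMS SUBJECT CLASSIFICATION. Primary 62G10; Secondary 62C20, 62G32.

## 1. INTRODUCTION

Suppose that a univariate density equals $au^\alpha\{1+O(u^\gamma)\}$ at distance $u$ from its endpoint, where $\alpha>1$. The sample maximum is then a poor estimator of the endpoint. By using many order statistics, Hall (1982) obtained the rate $n^{-D}$, where $D=(1+\gamma)/(\alpha+1+2\gamma)$.

When the endpoint depends on a covariate it traces out a support curve. Estimators of such curves have been studied by Härdle, Park and Tsybakov (1995), Hall and Van Keilegom (2009), Girard, Guillou and Stupfler (2013) and Jirak, Meister and Reiß (2014), among others. Hall, Nussbaum and Stern (1997) allowed $\alpha$ to be an unknown function of location. For a curve of smoothness $\tau$ they proved the lower bound $n^{-\tau/(\tau/D+1)}$, and attained it in part of the parameter range. They explained this rate as a superposition of the endpoint problem and an ordinary smoothing problem.

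Their second simulation study raises a different question. A flat boundary with varying $\alpha$ and a curved boundary with constant $\alpha$ can produce very similar point clouds, which their estimator separated only in part. How well can any procedure separate them? This is the question faced by someone who asks whether a production frontier or a physiological limit really depends on a covariate.

For Gaussian regression in $d$ variables, the smallest detectable $L_2$ distance is of order $n^{-\tau/(2\tau+d/2)}$ when the regression function is sufficiently smooth; see Ingster (1993), Guerre and Lavergne (2002) and Ingster and Suslina (2003). The closest work on boundaries known to us is that of Reiß and Wahl (2019). They found separation rates for a Poisson process whose intensity is known and constant up to the curve, so that no question of sharpness arises. In our setting, superposition suggests the separation exponent

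$$\rho_0=\tau/(\tau/D+d/2). \tag{1.1}$$

We find the true exponent for separation in $L_q$, $2\le q<\infty$. We assume that $\gamma$ is known, and impose no smoothness on the coefficient $a$. The result covers all parameter values when $d\le2$, and an explicit range of them when $d\ge3$.

In $L_2$, formula (1.1) is correct for sufficiently smooth boundaries. In an intermediate range testing is easier than (1.1) predicts, and if the upper bound on $\alpha$ is at least 3, the exponent there depends on neither $\tau$ nor $d$. For rougher boundaries the remainder can imitate sparse dents in the curve, exactly, in all correlations up to a certain order. Each order gives a phase of the exponent, and testing can become harder than (1.1) predicts.

Several of our tools are borrowed. Cancelling a shift of the boundary beyond a cutoff depth is an idea of Hall, Nussbaum and Stern (1997). Priors with matching moments were used by Lepski, Nemirovski and Spokoiny (1999), Ingster (2001) and Cai and Low (2011). Our contrasts are insensitive to $\alpha$ to high order, in the spirit of Mackey, Syrgkanis and Zadik (2018). The composite hypothesis is handled by the intersection–union principle (Berger, 1982).

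Section 2 describes the test and states its properties. Section 3 proves the lower bound, and Section 4 the upper bound.

## 2. MAIN PROPERTIES OF THE TESTING PROCEDURE

Throughout, $L=\log n$, and $K$ and $c$ denote positive constants that may change from line to line.

### 2.1 METHODOLOGY

Let $(X_i,Y_i)$, $1\le i\le n$, be independent with density $f$ on $[0,1]^d\times\mathbb R$. Fix $\gamma>0$ and $C\ge2$. Let $\Lambda^\tau(C)$ consist of the functions whose derivatives of order less than $\tau$ are bounded by $C$, those of order $\lceil\tau\rceil-1$ being Hölder continuous with exponent $\tau-\lceil\tau\rceil+1$ and constant $C$. We assume that $f$ vanishes above the graph of some $g\in\Lambda^\tau(C)$, and that

$$\big|f\{x,g(x)-u\}-a(x)u^{\alpha(x)}\big|\le Cu^{\alpha(x)+\gamma},\qquad 0<u\le1, \tag{2.1}$$

where $a$ is measurable and

$$C^{-1}\le a\le C,\qquad 1+C^{-1}\le\alpha\le\bar\alpha,\qquad |\alpha(x)-\alpha(x')|\le C|x-x'|^{1/C}. \tag{2.2}$$

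Call this class $\mathcal F$. We take $C$ so large that $C^{-1}\le\tau\le C$, $1+C^{-1}\le\bar\alpha\le C$ and $2\le q\le C$.

Let $\mathcal G$ be a nonempty subset of $\Lambda^\tau(C')$, where $C'<C$, which can be covered by $O(t^{-C})$ uniform balls of radius $t$ as $t\to0$. Examples are a single curve, a bounded set of constants, and a bounded set of polynomials of given degree. The hypotheses are

$$\mathcal H_0=\{f\in\mathcal F: g\in\mathcal G\},\qquad \mathcal H_1(\Delta)=\Big\{f\in\mathcal F:\inf_{g_0\in\mathcal G}\|g-g_0\|_q\ge\Delta\Big\}.$$

*Pilot estimators.* These use the first half of the sample. Divide $[0,1]^d$ into equal cubes with volume of order $n^{-1/4}$, and put $t_n=n^{-1/(8dC)}$. On each cube let $\hat g$ be the largest $Y_i$, and let $N_j$ count the points above $\hat g-jt_n$. Put $\hat\alpha=\log_2(N_2/N_1)-1$, truncated to $[1,C]$. On an empty cube put $\hat g=0$ and $\hat\alpha=1$. Write $\hat p=1+\max\hat\alpha$ and $c_1=\min(\gamma,1)/(9dC)$.

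*Contrasts.* Put $R=\lceil C\rceil+1$ and $J=\lceil\gamma/c_1\rceil$. For $j\in\{1,2,R\}$ choose a bounded function $\kappa_j$, vanishing outside $[1,64]$, such that

$$\int\kappa_j(v)\,v^{-i}(\log v)^l\,dv=0,\qquad 0\le i<j,\quad 0\le l\le J. \tag{2.3}$$

We also require $(-1)^j\int\kappa_j(v)v^{-j}dv=1$ for $j=1,2$, and $\kappa_R=1$ on $[2,64]$. These choices are possible because the functions $v^{-i}(\log v)^l$ are linearly independent on $[1,2]$.

Put $m=n/L^3$ and $k_0=2+\lceil dC/\gamma\rceil$. From the second half of the sample draw $\lceil L^2\rceil$ disjoint batches, each consisting of $k_0$ disjoint groups with independent Poisson$(m)$ sizes. The data suffice with probability tending to one. If they do not, accept $\mathcal H_0$.

Given a candidate curve $g_0$, let $V_i=g_0(X_i)-Y_i$. A *cell* is a dyadic cube $I$ of side at least $n^{-C}$, and $h$ denotes its volume. A *depth* is a power of two $u\in[1/n,1/128]$. From one group compute

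$$W_I(j,u)=\frac1{mhu}\sum_{X_i\in I}\kappa_j(V_i/u)\,V_i^{-\hat\alpha(X_i)},\qquad \sigma(h,u)=(mhu^{\hat p})^{-1/2}.$$

*Alarms.* An alarm is any inequality of one of the forms

$$|W_I(j,u)|>L\{u^\gamma+\sigma(h,u)\}, \tag{2.4}$$

$$h\sum_{I:\,|I|=h}\ \prod_{i=1}^kW_I^{(i)}(j_i,u_i)>L\Big[\prod_{i=1}^ku_i^\gamma+h^{1/2}\prod_{i=1}^k\{u_i^\gamma+\sigma(h,u_i)\}\Big]. \tag{2.5}$$

Here $2\le k\le k_0$. Inequality (2.4) uses the first group of a batch, and $W_I^{(i)}$ uses the $i$th.

The candidates are the members of a uniform $n^{-1-\gamma}$-net in $\mathcal G$ of polynomial size. A candidate $g_0$ is eliminated if at least one of the following occurs:

(a) $\|g_0-\hat g\|_\infty>2n^{-c_1}$;

(b) a point of the second half of the sample lies above $g_0$;

(c) some one alarm holds in more than half of the batches.

We reject $\mathcal H_0$ when every candidate is eliminated. The procedure depends on $d$, $\gamma$, $C$ and $\mathcal G$, but not on $\tau$, $\bar\alpha$ or $q$.

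### 2.2 THEORETICAL RESULTS

Define

$$p=\bar\alpha+1,\qquad D=\frac{1+\gamma}{p+2\gamma},\qquad \lambda=\frac{dD}\tau,\qquad r=\min(2,p/2).$$

Then $D<1/2$ and $1<r\le2$. For $0\le s\le\lambda$ put

$$e_1(s)=\frac{(1+\gamma)(s+r)}{\gamma+r},\qquad e_k(s)=1+\lambda-\frac{\lambda-s}k\quad(k\ge2),$$

and let $e(s)$ be the minimum of $e_k(s)$ over integers $k>s/\gamma$. The separation exponent is

$$\rho=D\min_{0\le s\le\lambda}\frac{1+s/q}{e(s)}. \tag{2.6}$$

The minimum is attained, because $e$ is nondecreasing and right-continuous. Since $e_1(s)\ge1+s$ for $s\le\gamma$, we have $1+s\le e(s)\le1+\lambda$. In particular $e(\lambda)=1+\lambda$ and $\rho\le D$.

**Theorem 2.1.** *Under the assumptions of Section 2.1, for every $d\ge1$ there is a constant $B_0$ such that the test satisfies*

$$\sup_{f\in\mathcal H_0}P_f(\text{reject})+\sup_{f\in\mathcal H_1(L^{B_0}n^{-\rho})}P_f(\text{accept})\to0.$$

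Theorem 3.1 will show that $\rho$ cannot be improved if $dD<1$ or $\lambda\le\gamma$. The first condition always holds when $d\le2$.

**Remark 2.1:** *Meaning of the formula.* This remark is only a guide to the proofs. Consider dents of depth $\delta$ and width $\delta^{1/\tau}$ that cover a fraction $\delta^s$ of the boundary. If $k\gamma\le s$, the remainder in (2.1) can reproduce their effect on $k$-point correlations. If $k\gamma>s$, those correlations reveal the dents once $n^D\delta^{e_k(s)}$ is large. The $L_q$ norm of the dents is $\delta^{1+s/q}$, and (2.6) selects the least favourable $s$.

**Remark 2.2:** *The exponent in $L_2$.* Put $\lambda_0=2\gamma(r-1)/(\gamma+r)$, which is less than $\gamma$, and $s_0=\gamma(\lambda-\lambda_0)/(\gamma-\lambda_0)$. For $q=2$,

$$\frac\rho D=\begin{cases}\dfrac2{2+\lambda},&\lambda\le\lambda_0,\\[2ex] \dfrac{2+s_0}{2+\lambda+s_0},&\lambda_0\le\lambda\le\gamma,\\[2ex] \displaystyle\min_{j\in\mathbb N,\ 1\le j\le\lambda/\gamma}\ \dfrac{(j+1)(1+j\gamma/2)}{j+1+j(\lambda+\gamma)},&\lambda\ge\gamma.\end{cases} \tag{2.7}$$

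Indeed, $(1+s/2)/e_k(s)$ is nonincreasing in $s$ for $k=1$ and nondecreasing for $k\ge2$, and $e_1$ meets $e_2$ at $s_0$. In the three ranges the minimum therefore occurs at $0$, at $s_0$, and at one of the points $j\gamma$, respectively.

**Remark 2.3:** *Failure of superposition.* The first line of (2.7) is (1.1), with $\alpha=\bar\alpha$. The second gives $\rho>\rho_0$ when $\lambda>\lambda_0$. For $\bar\alpha\ge3$ it reduces to

$$\rho=\frac{2+\gamma}{2(\bar\alpha+1+2\gamma)},$$

which involves neither $\tau$ nor $d$.

In the third line let $\tau\to0$. Then $\lambda\rho/D\to\min_j(1+1/j)(1+j\gamma/2)$, whereas $\lambda\rho_0/D\to2$. If $\gamma=2/j_0^2$, the unique minimizer is $j_0$ and the limit is $(1+1/j_0)^2$. Thus every $j$ is the minimizer on an open set of parameter values, and $\rho<\rho_0$ for small $\tau$ when $j_0\ge3$.

**Remark 2.4:** *Limiting cases.* If $q=2$, $\bar\alpha\ge3$ and $\gamma\to\infty$, then $\rho\to\max\{2\tau/(4\tau+d),1/4\}$. These are the exponents familiar from regression (Guerre and Lavergne, 2002). If $\gamma\to0$, taking $s=\gamma^{1/2}$ shows that $\rho\to\tau/(p\tau+d)$. For $d=1$ this is the estimation exponent of Härdle, Park and Tsybakov (1995). The advantage of testing over estimation therefore disappears along with the second-order information.

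**Remark 2.5:** *Scope.* We do not determine the exact logarithmic factors. Nor do we settle $1\le q<2$ in general. However, if the minimum in (2.6) for $q=2$ is attained at $s=0$, then the same exponent is optimal for $1\le q\le2$. This follows from $\|\cdot\|_q\le\|\cdot\|_2$ and the construction of Section 3 with $s=0$, which is valid for all $q\ge1$.

## 3. BEST ATTAINABLE SEPARATION RATE

**Theorem 3.1.** *Assume the conditions of Section 2.1, and that $dD<1$ or $\lambda\le\gamma$. There is a constant $B_1$ such that*

$$\inf_{\text{tests}}\Big\{\sup_{f\in\mathcal H_0}P_f(\text{reject})+\sup_{f\in\mathcal H_1(L^{-B_1}n^{-\rho})}P_f(\text{accept})\Big\}\to1.$$

*This remains true if it is known that $\alpha\equiv\bar\alpha$.*

**Remark 3.1:** *The cost of unknown sharpness.* Under these conditions the two theorems answer the question in the introduction. An unknown, varying exponent hides no larger a departure from $\mathcal G$, apart from logarithmic factors, than a known constant exponent equal to its upper bound. The roughness of $a$ is used only in Case II below.

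To prove the theorem, fix $s\in[0,\lambda]$ and a large constant $B$. Put $N=n^D$ and

$$\delta=N^{-1/e(s)},\quad \epsilon=L^{-B}\delta^s,\quad \zeta=L^{-4}\delta,\quad u_*=\delta^{1/(1+\gamma)},\quad k=\max(2,\lfloor s/\gamma\rfloor+1).$$

We show that separation $c\zeta\epsilon^{1/q}$ cannot be detected. Choosing the minimizer in (2.6) then gives the theorem.

Divide $[0,1]^d$ into equal cubic cells of volume $h\asymp\delta^{d/\tau}=\delta^{\lambda/D}$, and put $\sigma_*^2=nh\delta^{1/D}$. Since $e(s)\le e_k(s)\le1+\lambda$,

$$\sigma_*^2\asymp(N\delta^{1+\lambda})^{1/D}\le1,\qquad h^{-1}\delta^{s/D}\sigma_*^{2k}\asymp\{N\delta^{e_k(s)}\}^{k/D}\le1. \tag{3.1}$$

Also, $\epsilon/h$ exceeds a positive power of $n$. There are two cases.

*Case I: $s<\gamma$, or $s=\gamma=\lambda$.* Here $k=2$ and $e(s)\le e_1(s)$.

*Case II: all other $s$.* Here $s\ge\gamma$ and $\lambda>\gamma$, so that $dD<1$ by assumption.

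Let $\varphi(t)=\{16t(\frac12-t)\}_+^\tau$. On a cell with rescaled coordinate $\xi\in[0,1]^d$, define the dent

$$z_w=\zeta\prod_{i=1}^d\varphi(\xi_i-w_i).$$

In Case I take $w=0$. In Case II let the $w_i$ be independent, with the symmetric triangular density on $[0,\frac12]$. Any sum of dents over distinct cells lies in $\Lambda^\tau(KL^{-4})$.

Fix $g_0\in\mathcal G$. On every cell put $g_1=g_0+\epsilon z_0$ in Case I, and $g_1=g_0$ in Case II. In the coordinate $v=g_1(x)-y$ we consider Poisson processes with intensities

$$2n\,v^{\bar\alpha}\{1+\psi(x,v)\},\qquad 0<v\le p^{1/p}, \tag{3.2}$$

where $|\psi|\le1$ and $\psi=0$ for $v>u_*$. The total mass is $2n\{1+o(1)\}$. With probability tending to one, such a process supplies $n$ independent observations from the normalized intensity. It is therefore enough to treat these processes.

Work on a single cell. Let $\|\cdot\|$ denote the $L_2$ norm for the measure $2nv^{\bar\alpha}dx\,dv$ on $\{0<v\le u_*\}$, and for its products. Let $\mathcal B$ be the convex, symmetric set of functions

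$$\phi=\{A(x)+Q(x,v)\}1(v\le u_*),\qquad |A|\le u_*^\gamma/4,\quad |Q|\le v^\gamma/4.$$

For $\phi\in\mathcal B$, the function $v^{\bar\alpha}(1+\phi)$ satisfies (2.1) with boundary $v=0$, coefficient $1+A$ and remainder constant $1/4$.

Put $F(t)=(1-t)_+^{\bar\alpha}-1$ and

$$\psi_w=F(z_w/v)\,1(v\le u_*),\qquad\text{so that}\quad|\psi_w|\le\bar\alpha\zeta/v. \tag{3.3}$$

Then $v^{\bar\alpha}(1+\psi_w)$ satisfies (2.1) with boundary $v=z_w$ and remainder constant $o(1)$, because $\zeta/v\le L^{-4}v^\gamma$ for $v>u_*$.

We shall imitate the tensors $T_l=\epsilon E(\psi_w^{\otimes l})$ by mixtures over $\mathcal B$. Say that a tensor has *cost at most* $b$ if it is an integral of products $\phi_1\otimes\dots\otimes\phi_l$, with $\phi_i\in\mathcal B$, against a signed measure of total variation at most $b$. Put $P=\lceil L\rceil$.

**Lemma 3.1.** *Let $M_l$, $1\le l\le P$, be symmetric tensors of order $l$ and cost at most $b_l$. There is a signed measure $\nu$ on $\mathcal B$, of total mass zero, such that*

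$$\int\phi^{\otimes l}d\nu=M_l\quad(1\le l\le P),\qquad |\nu|(\mathcal B)\le\sum_l(3P^2)^lb_l.$$

*It is carried by linear combinations of the factors that represent the $M_l$.*

**Proof.** Let $\varepsilon_i$ be independent random signs, and put $\phi=l^{-1}\sum\varepsilon_i\phi_i\in\mathcal B$. The symmetrization of $\phi_1\otimes\dots\otimes\phi_l$ equals $(l^l/l!)E(\varepsilon_1\cdots\varepsilon_l\,\phi^{\otimes l})$. Hence $M_l=\int\phi^{\otimes l}d\nu_l$ for some $\nu_l$ of total variation at most $3^lb_l$.

By Markov's inequality for polynomials, the coefficient of $t^l$ in a polynomial of degree at most $P$ is bounded by $P^{2l}$ times its supremum norm on $[-1,1]$. The Hahn–Banach theorem therefore gives a signed measure $\omega_l$ on $[-1,1]$, of total variation at most $P^{2l}$, with $\int t^jd\omega_l=1(j=l)$ for $0\le j\le P$. Let $\nu$ be the sum over $l$ of the images of $\omega_l\times\nu_l$ under $(t,\phi)\mapsto t\phi$. ∎

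**Lemma 3.2.** *For $l\ge k$ there is a symmetric $M_l$, of cost at most $L^{-B}(K/L^3)^l$, such that $\|T_l-M_l\|^2\le K^lL^{-2B}h$. In Case I its factors have $A=0$ and vanish for $v\le\delta$.*

**Proof.** For $i\ge1$ let $\psi_w^{(i)}$ be the restriction of $\psi_w$ to $\{2^{i-1}\le\delta/v^{1+\gamma}<2^i\}$. Put $\theta=(p-2)/(1+\gamma)=1/D-2>0$. By (3.3),

$$\psi_w^{(i)}\in KL^{-4}2^i\,\mathcal B,\qquad \|\psi_w^{(i)}\|^2\le KL^{-8}\sigma_*^2\,2^{-\theta i}.$$

Put $i_0=\log_2\delta^{-s}=O(L)$ and

$$M_l=\epsilon E\sum_{i_1+\dots+i_l\le i_0}\psi_w^{(i_1)}\otimes\dots\otimes\psi_w^{(i_l)}.$$

There are at most $i_0^l$ terms, so the cost is at most $\epsilon2^{i_0}(Ki_0/L^4)^l$, as required.

The omitted terms have disjoint supports, and

$$\sum_{i_1+\dots+i_l>i_0}2^{-\theta(i_1+\dots+i_l)}\le2^{-(\theta-1/L)i_0}\Big(\sum_{i\ge1}2^{-i/L}\Big)^l\le K\delta^{s\theta}(2L)^l.$$

Thus $\|T_l-M_l\|^2\le K^lL^{-2B}\delta^{s/D}\sigma_*^{2l}$, and (3.1) applies. The retained factors are supported in $\{v^{1+\gamma}>\delta^{1+s}\}$, which proves the last assertion. ∎

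In Case I the null boundary lies at $v=\epsilon z_0$. Put

$$v_1=\delta^{(s+r)/(\gamma+r)},\qquad v_2=\delta^{(1+s)/(1+\gamma)},\qquad \psi^\circ=F(\epsilon z_0/v)\,1(v\le v_2).$$

Then $\delta\le v_1\le v_2\le u_*$. In Case II put $\psi^\circ=0$.

**Lemma 3.3.** *In Case I, $\|\psi^\circ\|^2\le KL^{-2B}\delta^{s/D}\sigma_*^2$. Moreover, there is $M_1\in KL^{-B}\mathcal B$, with $A=0$ and vanishing for $v\le\delta$, such that $\|T_1-\psi^\circ-M_1\|^2\le KL^{1-2B}h$.*

**Proof.** The first bound follows from $|\psi^\circ|\le\bar\alpha\epsilon\delta/v$.

Let $M_1$ be the restriction of $T_1-\psi^\circ$ to $\{v>v_1\}$. For $v>v_2$ its modulus is at most $\bar\alpha\epsilon\delta/v\le KL^{-B}v^\gamma$. For $v\le v_2$ we use

$$|\epsilon F(t)-F(\epsilon t)|\le K\epsilon\min(t,t^2)\le K\epsilon t^r,\qquad t\ge0.$$

On $(v_1,v_2]$ this again gives the bound $KL^{-B}v^\gamma$. The part on $(0,v_1]$ has squared norm at most

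$$Knh\epsilon^2\Big(\delta^2\int_0^\delta v^{p-3}dv+\delta^{2r}\int_\delta^{v_1}v^{p-2r-1}dv\Big)\le KL^{1-2B}h\,nv_1^{p+2\gamma}.$$

Finally, $nv_1^{p+2\gamma}=\{N\delta^{e_1(s)}\}^{1/D}\le1$. ∎

In Case II the orders below $k$ must be matched exactly. The shallow sides of a dent are the obstacle, and the random translation removes it.

**Lemma 3.4.** *In Case II, for $1\le l<k$, the tensor $M_l=T_l$ has cost at most $KL^{4l\gamma-B}$.*

**Proof.** We have $l\gamma\tau\le s\tau\le dD<1$, so we may choose $\beta\in(\gamma\tau,1/l)$. For $\omega\in\mathbb Z^d$ put $b_\omega=\prod_i(1+|\omega_i|)^{\beta-1}$.

Regard the cell as a torus. Let $U=(0,\frac12)^d$ and $G(y)=(1-e^{-y})_+^{\bar\alpha}$. For $v\le u_*$, the untranslated perturbation is

$$\psi_0(\xi,v)=-1_U(\xi)+1_U(\xi)\,G(y_0+y_1+\dots+y_d),$$

where $y_0=\log(v/\zeta)$ and $y_i=-\log\varphi(\xi_i)\ge0$.

The conditions $dD<1$ and $\bar\alpha>1$ imply $\bar\alpha>d-1$. Hence $G^{(d-1)}$ is absolutely continuous, and $\int|G^{(j)}(y)|e^{-\gamma y}dy<\infty$ for $1\le j\le d$. The fundamental theorem of calculus, applied in each coordinate, gives

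$$G\Big(y_0+\sum_{i=1}^dy_i\Big)=\sum_{S\subset\{1,\dots,d\}}\int_{(0,\infty)^S}G^{(|S|)}\Big(y_0+\sum_{i\in S}t_i\Big)\prod_{i\in S}1(y_i\ge t_i)\,dt.$$

The set $\{\xi_i\in(0,\frac12):y_i\ge t\}$ consists of at most two intervals, of total length at most $Ke^{-t/\tau}$. The Fourier coefficients of its indicator are therefore bounded by

$$K\min\{e^{-t/\tau},(1+|\omega_i|)^{-1}\}\le Ke^{-\beta t/\tau}(1+|\omega_i|)^{\beta-1}.$$

Now $G(y_0)\le e^{\gamma y_0}$. Since $\beta/\tau>\gamma$, we also have

$$\int_0^\infty|G^{(j)}(y_0+t)|\,t^{j-1}e^{-\beta t/\tau}dt\le Ke^{\gamma y_0},\qquad 1\le j\le d.$$

It follows that the second term of $\psi_0$ has Fourier coefficients bounded by $Kb_\omega(v/\zeta)^\gamma$. Those of the first term do not depend on $v$, and are bounded by $Kb_\omega\le Kb_\omega(u_*/\zeta)^\gamma$. Thus the real and imaginary parts of the $\omega$th Fourier term $\chi_\omega(\xi,v)$ of $\psi_0$ belong to $Kb_\omega\zeta^{-\gamma}\mathcal B$.

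The density of $w$ has absolutely summable Fourier coefficients $\hat\varrho$, and

$$T_l=\epsilon\sum_{\omega^1,\dots,\omega^l}\hat\varrho(\omega^1+\dots+\omega^l)\,\chi_{\omega^1}\otimes\dots\otimes\chi_{\omega^l}$$

almost everywhere. By Young's inequality, the $l$-fold convolution of the sequence $b$ is bounded by $\|b\|_{l/(l-1)}^l$. This is finite because $\beta<1/l$. The series therefore converges absolutely, and its cost is at most $K\epsilon\zeta^{-l\gamma}\le KL^{4l\gamma-B}$. ∎

**Proof of Theorem 3.1.** For large $B$, the lemmas give a measure $\nu=\nu_+-\nu_-$ of total variation $o(1)$. On each cell define two priors for $\psi$ in (3.2).

- Under $\pi_0$, $\psi=\psi^\circ+\phi$. The law of $\phi$ is $\nu_+$, completed to a probability measure by an atom at zero.
- The prior $\pi_1$ is $\nu_-+\epsilon\,\mathrm{Law}(\psi_w)$, also completed by an atom at zero.

Different cells are independent. Under $\pi_1$ the normalized intensity lies in $\mathcal F$, by the observations preceding Lemma 3.1. Under $\pi_0$ it lies in $\mathcal F$ and has boundary $g_0$. In Case I this holds because $\phi$ vanishes for $v\le\delta$, because $\epsilon z_0=o(\delta)$, and because $\epsilon\zeta/v=o(v^\gamma)$ for $v>v_2$.

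Let $\mathcal E(\psi)$ be the Poisson likelihood ratio on a cell with respect to $\psi=0$, and put $\mathcal L_j=\int\mathcal E\,d\pi_j$. From $E_0\{\mathcal E(\psi)\mathcal E(\psi')\}=\exp\langle\psi,\psi'\rangle$ we obtain

$$E_0(\mathcal L_1-\mathcal L_0)^2=\sum_{l\ge1}\frac1{l!}\Big\|\int\psi^{\otimes l}\,d(\pi_1-\pi_0)\Big\|^2. \tag{3.4}$$

All perturbations have norm at most $K\sigma_*\le K$, so the terms with $l>P$ sum to $o(h)$. For $l=1$ the tensor in (3.4) is $T_1-\psi^\circ-M_1$. For $2\le l\le P$ it equals $T_l-M_l$, up to an error of norm at most $l\|\psi^\circ\|(K\sigma_*)^{l-1}$. This error vanishes in Case II. In Case I its square is at most $K^lL^{-2B}h$, by Lemma 3.3 and (3.1).

Hence (3.4) is $o(h)$. Since $\pi_1$ puts mass at least $1/2$ at zero, $\mathcal L_1\ge1/2$. The squared Hellinger distance on one cell is therefore $o(h)$. Summing over the $1/h$ cells shows that the total variation distance between the two mixtures tends to zero.

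It remains to check separation under $\pi_1$. The indicators of the dented cells are independent Bernoulli$(\epsilon)$ variables. If two realizations of $g$ are within $4c\zeta\epsilon^{1/q}$ in $L_q$, with $c$ small, their indicators differ in at most $\epsilon/(2h)$ cells. Each indicator differs from any prescribed value with probability at least $\epsilon$. By Chernoff's inequality, any fixed $L_q$ ball of radius $2c\zeta\epsilon^{1/q}$ thus has prior probability at most $\exp\{-\epsilon/(8h)\}$. A union bound over an $n^{-1}$-net in $\mathcal G$ shows that the prior probability of $\mathcal H_1(c\zeta\epsilon^{1/q})$ tends to one. ∎

## 4. PROOF OF THEOREM 2.1

*The pilots.* On a pilot cube, $g$ and $\alpha$ vary by $O(t_n^2)$. The expected number of points within $t_n^2$ of the boundary is at least $cn^{3/8}$. So $\|\hat g-g\|_\infty\le Kt_n^2$ with probability tending to one.

The count $N_j$ then lies between the numbers of points within $jt_n\pm Kt_n^2$ of the true boundary. If $p_0$ is the value of $\alpha+1$ at the centre of the cube, these numbers have means

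$$\frac n2\,\frac{(jt_n)^{p_0}}{p_0}\Big(\int_{\rm cube}a\Big)\{1+O(t_n+t_n^\gamma)\}.$$

By Bernstein's inequality, their relative deviations are simultaneously at most $n^{-1/8}$ with probability tending to one. Consequently

$$\|\hat g-g\|_\infty+\|\hat\alpha-\alpha\|_\infty\le n^{-c_1} \tag{4.1}$$

with probability tending to one, uniformly on $\mathcal F$. We condition on pilots satisfying (4.1), and treat the groups as independent Poisson processes.

*Means and variances.* Fix a candidate $g_0$, and put $z=g_0-g$ and $z_-=\max(-z,0)$. If $\|z\|_\infty>3n^{-c_1}$, rule (a) eliminates the candidate. Otherwise, if $n\int z_-^{\alpha+1}>L^2$, rule (b) eliminates it with probability at least $1-e^{-cL^2}$. We may therefore assume that

$$\|z\|_\infty\le3n^{-c_1},\qquad \int z_-^p\le\int z_-^{\alpha+1}\le L^2/n. \tag{4.2}$$

The expected number of points in a group with $z(X_i)<-u$ and $V_i\le64u$ is then $O(mL^2/n)=O(1/L)$. Deleting those points from the statistics at depth $u$ changes the probability of any given alarm by $o(1)$. We make this deletion from now on.

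By (2.1), the mean $\mu_I$ of $W_I(j,u)$ is, up to $O(u^\gamma)$, the average over $I$ of $1(z\ge-u)\,a\,u^{\alpha-\hat\alpha}\Psi(z/u)$, where

$$\Psi(t)=\int\kappa_j(v)\,v^{\alpha-\hat\alpha}(1-t/v)_+^\alpha\,dv.$$

Here $u^{\alpha-\hat\alpha}=1+o(1)$, and $\Psi$ is bounded on $[-1,\infty)$. For $|t|\le1/2$, expand $(1-t/v)^\alpha$ in powers of $t$, and $v^{\alpha-\hat\alpha}$ in powers of $\log v$. By (2.3) and (4.1), the coefficients of $t^i$ with $i<j$ are $O(n^{-\gamma})=O(u^\gamma)$. For $j=1,2$ the coefficient of $t^j$ is $\binom\alpha j\{1+o(1)\}$, which is positive and bounded away from zero.

Hence, for some constant $c_0>0$,

$$\mu_I=h^{-1}\int_I\Phi+O(u^\gamma),\qquad |\Phi|\le K\min(1,|z|/u)^j, \tag{4.3}$$

where

$$\begin{aligned}&\Phi/(z/u)^j\ge c&&\text{if } j\in\{1,2\}\text{ and }0<|z|\le c_0u,\\&\Phi\ge c&&\text{if } j=R\text{ and }2u\le z\le32u.\end{aligned} \tag{4.4}$$

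The Poisson variance formula gives $\operatorname{var}W_I\le K\sigma(h,u)^2$. By independence, the statistic $S$ on the left of (2.5) satisfies

$$ES=h\sum_I\prod_i\mu_I^{(i)},\qquad \operatorname{var}S\le Kh^2\sum_I\prod_i\{(\mu_I^{(i)})^2+\sigma(h,u_i)^2\}. \tag{4.5}$$

*The null hypothesis.* Some candidate has $\|z\|_\infty\le n^{-1-\gamma}$. It survives (a), and survives (b) with probability $1-O(1/n)$. For this candidate $|\mu_I|\le Ku^\gamma$, so Chebyshev's inequality shows that every alarm has probability $o(1)$ in each batch. There are polynomially many alarms, and each holds in a majority of batches with probability at most $e^{-cL^2}$. The probability of rejection therefore tends to zero.

*The alternative.* Suppose that $\|z\|_q\ge L^{2B}n^{-\rho}$, with $B$ large. There are polynomially many candidates, so it suffices to find, for each $z$ satisfying (4.2), one alarm of probability at least $3/4$.

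Write $x\lesssim y$ if $x\le KL^Ay$, with $K$ and $A$ independent of $B$. Write $x\approx y$ if $x\lesssim y\lesssim x$. Put $N=n^D$ and $\delta_n=N^{-1/(1+\lambda)}$.

Since $z\in\Lambda^\tau(2C)$, Taylor expansion and equivalence of norms for polynomials give, on any cube $Q$ of side $H$,

$$\begin{aligned}\sup_Q|z|&\le K\Big(|Q|^{-1}\int_Q|z|^q\Big)^{1/q}+KH^\tau,\\ |z(x)-z(x')|&\le K\Big(\sup_Q|z|+H^\tau\Big)\big(|x-x'|/H\big)^{\min(\tau,1)}.\end{aligned} \tag{4.6}$$

Suppose first that $M=\|z\|_\infty\ge L^A\delta_n$, for a large fixed $A$. By (4.6) there is a cell of volume $h\asymp M^{d/\tau}$ on which $z$ has constant sign and $|z|\ge M/2$. Take $j=1$ and $u^{1+\gamma}\asymp M/L^2$. Then $|\mu_I|\ge cL^2u^\gamma$, while $\sigma(h,u)\le u^\gamma$ if $A$ is large. Thus (2.4) holds with probability tending to one. We may now assume that

$$\|z\|_\infty\lesssim\delta_n. \tag{4.7}$$

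*Choice of scale.* There are $O(L)$ dyadic scales between $\|z\|_q/4$ and $1$. At one of them, $\delta$ say, the measure $\epsilon$ of $\{\delta\le|z|<2\delta\}$ satisfies

$$\int|z|^q\le KL\epsilon\delta^q. \tag{4.8}$$

Define $s>0$ by $\epsilon=L^B\delta^s$. Then $\delta^{1+s/q}\ge L^Bn^{-\rho}$. If $s\ge\lambda$, then (4.7) and (2.6) give $\delta^{1+s/q}\lesssim\delta_n^{1+\lambda/q}\le n^{-\rho}$, which is impossible for large $B$. Hence $s<\lambda$, and (2.6) yields

$$N\delta^{e_k(s)}\ge1, \tag{4.9}$$

where $k>s/\gamma$ is the least index with $e_k(s)=e(s)$. Note that $k\le k_0$.

Consider dyadic cubes with side of order $\delta^{1/\tau}$. By (4.6) and (4.8), those on which $\sup|z|>L\delta$ have total volume at most $KL^{1-q}\epsilon\le\epsilon/2$. Subdivide all the cubes into cells with sides smaller by a factor of order $L^{2/\min(\tau,1)}$. Outside the exceptional cubes, $z$ varies by at most $\delta/2$ on each cell.

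Call a cell *good* if $z$ has constant sign on it and $\delta/2\le|z|\le3\delta$. We have shown that the good cells have total volume at least $\epsilon/2$, and that the cell volume satisfies $h\approx\delta^{\lambda/D}$.

If $u^{1+\gamma}\le\delta$, then (4.3) and (4.7) give

$$|\mu_I|+u^\gamma\lesssim\delta_n/u\lesssim(nhu^p)^{-1/2}.$$

The last step uses $p>2$ and $n\delta_n^{(1+\lambda)/D}=1$. In view of (4.5), an alarm (2.5) of order $l$ at such depths has threshold and standard deviation $\lesssim\prod u_i^\gamma+h^{1/2}\prod(nhu_i^p)^{-1/2}$. Both are therefore

$$\lesssim\prod_{i=1}^lu_i^\gamma,\qquad\text{provided that}\quad N^l\delta^{\lambda(l-1)}\prod_{i=1}^lu_i^{1+\gamma}\gtrsim1. \tag{4.10}$$

When $l=k\ge2$ and $\prod u_i^{1+\gamma}\approx\delta^{k+s}$, the proviso follows from (4.9). We treat three cases separately.

*Case I: $k=1$.* Here $s<\gamma$. Put $w_0=\delta^{(s+2)/(\gamma+2)}$ if $p\ge4$, and $w_0=\delta$ if $p<4$. In either case (4.9) implies

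$$w_0^\gamma+(nw_0^p)^{-1/2}\le2\delta^{s+2}/w_0^2. \tag{4.11}$$

Use (2.4) with $I=[0,1]^d$, $j=2$ and a depth $w$ to be chosen. Put $\Gamma(w)=\int_{|z|\le c_0w}z^2$, and let $\Omega(w)$ be the measure of $\{|z|>c_0w\}$. By (4.3) and (4.4),

$$\mu_I\ge c\,w^{-2}\Gamma(w)-K\Omega(w)-Kw^\gamma. \tag{4.12}$$

We look for a depth at which the second term is at most half the first in modulus. Let $\Gamma_*(w)=\int\min(z^2,c_0^2w^2)$. If a depth $w$ lacks this property, then

$$\Gamma_*(w)-\Gamma_*(w/2)\ge\tfrac34c_0^2w^2\Omega(w)\ge c\,\Gamma_*(w).$$

Start at the least depth $w_1\ge2w_0/c_0$, so that $\Gamma_*(w_1)\ge\epsilon\delta^2$. Since $q\ge2$, (4.8) gives

$$\Gamma_*(\infty)\le\Gamma_*(w_1)+KL\epsilon\delta^2\le KL\,\Gamma_*(w_1).$$

So a suitable depth is reached after $O(\log L)$ doublings, and it satisfies $w\approx w_0$.

At this depth, (4.11) and (4.12) give $\mu_I\gtrsim L^B\delta^{s+2}/w_0^2$. The threshold and the standard deviation are $\lesssim\delta^{s+2}/w_0^2$. For large $B$ the alarm holds with probability tending to one.

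*Case II: $k$ even.* Take all $j_i=1$, and all depths equal to

$$u\asymp\max\{L\delta,\ \delta^{(1+s/k)/(1+\gamma)}\}.$$

Since $s<k\gamma$, we have $u^{k(1+\gamma)}\approx\delta^{k+s}$. Since $\delta^s\le L^{-B}$, we also have $u^{1+\gamma}=o(\delta)$.

On good cells $|\mu_I|\ge c\delta/u$, and every cell contributes a nonnegative amount to $ES$. Thus

$$ES\ge c\epsilon(\delta/u)^k\gtrsim L^Bu^{k\gamma}.$$

Comparison with (4.10) completes this case.

*Case III: $k\ge3$ odd.* Now $2\gamma\le(k-1)\gamma\le s<k\gamma$. Choose a depth $w$ with

$$L^2\delta\le w\le(\delta/L^2)^{1/(1+\gamma)},\qquad w^{1+\gamma}\approx\delta^{1+s-(k-1)\gamma}.$$

Use $k-1$ factors with $j=R$ at depth $\delta/4$, and one factor with $j=1$ at depth $w$. Denote their means by $\mu_I$ and $\mu_I'$. By (4.10), the threshold and the standard deviation are $\lesssim\delta^{(k-1)\gamma}w^\gamma\approx\delta^{1+s}/w$.

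We need two preliminary facts. First, $D(p+s)=1+\gamma+D(s-2\gamma)\le1+s/2\le e_k(s)$. So (4.9) and (4.2) give

$$\int z_-^p\lesssim\delta^{p+s}. \tag{4.13}$$

Secondly, $w\ge\delta$ and $1+\gamma+\lambda/2\le e_k(s)$. The proviso in (4.10) therefore holds for the second-order alarm with both factors $W_I(1,w)$. That alarm has mean $h\sum\mu_I'^2$. Either it holds with probability tending to one, and we are finished, or

$$h\sum_I|\mu_I'|\le\Big(h\sum_I\mu_I'^2\Big)^{1/2}\lesssim w^\gamma. \tag{4.14}$$

By (4.13), the good cells on which $z<0$ have total volume $\lesssim\delta^s$, which is $o(\epsilon)$ for large $B$. On the other good cells, (4.4) gives $\mu_I\ge c$ and $\mu_I'\ge c\delta/w$. Together they contribute at least $c\epsilon\delta/w$ to $ES$.

Since $k-1$ is even, negative contributions arise only where $\mu_I'<0$. Put $b_I=h^{-1}\int_I\min(1,|z|/\delta)^R\le1$. As $R\ge q$, (4.8) gives $h\sum b_I\le KL\epsilon$. From (4.3), (4.4) and the inequality $w^\gamma\le\delta/(L^2w)$ we obtain

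$$\mu_I^{k-1}\le K\{b_I+\delta^{(k-1)\gamma}\},$$

$$(\mu_I')_-\le\frac{K\delta}{L^2w}+\frac Kh\int_I\Big\{\frac{z_-}w\,1(z_->\delta/L^2)+1(|z|>c_0w)\Big\}.$$

By (4.14), the term $\delta^{(k-1)\gamma}$ contributes $\lesssim\delta^{1+s}/w$ in total. The term $b_I$ contributes at most

$$\frac{K\epsilon\delta}{Lw}+\frac Kw\Big(\frac{L^2}\delta\Big)^{p-1}\int z_-^p+KL\epsilon\Big(\frac\delta w\Big)^2,$$

where we have used (4.8). The first and third summands are $o(\epsilon\delta/w)$. The second is $\lesssim\delta^{1+s}/w$, by (4.13).

For large $B$ it follows that $ES\ge cL^B\delta^{1+s}/w$. This exceeds both the threshold and the standard deviation by a diverging factor, so the alarm holds with probability tending to one.

In every case the candidate is eliminated with probability at least $1-e^{-cL^2}$. A union bound over the candidates proves the theorem, with $B_0=2B$. ∎
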